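\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dfc}{\operatorname{def}}

\title{The value of Gaussian data with missing observations:\\ a dimension-free comparison theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

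\begin{document}
\maketitle

\begin{abstract}
We compare centered Gaussian samples with missing entries in the sense of Le Cam, that is, for all bounded losses at once. The missingness pattern is arbitrary but independent of the values, and the covariance matrix lies in an arbitrary known affine space. We prove that one such sample can be turned into another, or to and from a Gaussian observation of the covariance matrix, with total variation error $e^{-t}$. It suffices that the input carry $1+\eps$ times the Fisher information of the output, and that a matrix version of leverage be below a fixed power of $\eps/\ell$. Here $\ell$ is $t$ plus the logarithms of the dimension, the sample sizes and the condition number.

Suppose that entries are observed with probability $\delta$ and the covariance matrix is well conditioned. Then the sample is equivalent to a Gaussian matrix, up to constant factors in the noise level, once $n$ exceeds $p/\delta+1/\delta^2$ by a polylogarithmic factor. We show that the threshold $p/\delta$ is optimal up to such factors. For Toeplitz matrices or matrices of fixed bandwidth, order $\delta^2n$ complete observations can be produced as soon as $\delta^2n$ is polylogarithmic in $n$ and $p$. No claim is made about running time.
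\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent $N(0,\Sigma)$ vectors in $\R^p$, with $\Sigma$ unknown. Suppose that only the coordinates of $X_i$ in a set $S_i\subset\{1,\ldots,p\}$ are recorded. The data are then the independent rows
\begin{equation}\label{model}
Y_i=(X_i^{(j)})_{j\in S_i}\sim N(0,\Sigma_{S_i}),\qquad 1\le i\le n,
\end{equation}
where $\Sigma_S$ is the principal submatrix indexed by $S$. The sets $S_i$ are observed and do not depend on the values.

In the model of Lounici \cite{Lounici}, each coordinate falls in $S_i$ independently with probability $\delta\in(0,1]$. We call the Gaussian case of this model $\cE_{n,\delta}$. He showed that, for $n$ large enough, a reweighted sample covariance matrix has spectral norm error at most of order
\begin{equation}\label{lounici}
\|\Sigma\|_\infty\sqrt{\frac{\mathbf r(\Sigma)\log(2p)}{\delta^2n}},\qquad \mathbf r(\Sigma)=\frac{\tr\Sigma}{\|\Sigma\|_\infty},
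\end{equation}
and that this is minimax up to the logarithm. He read the result as an exchange rate: $n$ incomplete observations do the work of $\delta^2n$ complete ones. Our aim is to find out when such an exchange rate is a property of the data, and not of one particular loss function.

The strongest way to show that one data set is worth another is to turn the first into the second without knowing $\Sigma$. Every estimator, test and confidence set is then transferred in one direction, and every lower bound in the other. Such a transformation cannot create Fisher information. We prove that this is the only obstruction, provided a quantity that we call the matrix leverage is small. The leverage is a matrix variance of the kind that leads to \eqref{lounici}. Apart from it, the dimension enters only through its logarithm. Here are three consequences, for matrices with bounded condition number and with polylogarithmic factors omitted.
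\begin{enumerate}
\item Unstructured matrices: if $n\gg p/\delta+1/\delta^2$, then $\cE_{n,\delta}$ is equivalent, up to constant factors in the noise level, to observing the entries of $\Sigma$ with independent Gaussian errors. The threshold $p/\delta$ is optimal. It is smaller by a factor $\delta$ than the sample size at which \eqref{lounici} becomes informative.
\item Structured matrices with $p\gg n$: if $\Sigma$ is Toeplitz, or is supported on a known graph of bounded degree, then $\delta^2n\gg1$ is enough to produce order $\delta^2n$ independent complete observations.
\item Arbitrary patterns: any two designs with small leverage are ordered by their Fisher information, up to a factor $1+\eps$. The designs may be deterministic and unbalanced.
\end{enumerate}

Work on missing data in high dimension has proceeded one problem at a time. The bound \eqref{lounici} was refined in \cite{KZ}, and Abdalla \cite{Abdalla} removed the logarithm under a fourth moment assumption. Bandable and sparse matrices are treated in \cite{CaiZhang} and sparse regression in \cite{LW}. See \cite{Ma,Verchand} for departures from independent missingness, which we do not consider. These results bound particular risks and do not compare experiments.

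The comparison of experiments in total variation goes back to Le Cam \cite{LeCam}. Classical equivalence theorems such as \cite{BrownLow,GNZ,Nussbaum} rely on smoothness to make a Gaussian approximation accurate. For covariance matrices the plain approximation is very demanding: with complete data, a normalized Wishart matrix is close in total variation to a Gaussian matrix only when $n\gg p^3$ \cite{BDER,JiangLi}.

The closest earlier work is that of Bresler and Harbuzova \cite{BH}, on complete data from the sparse rank-one spiked model. They map this model to the spiked Wigner model when $n\gg p^2$, and when $n\gg p$ for signals at the computational threshold with sparsity at most $\sqrt p$. Maps in the other direction are given in \cite{BB}. These maps run in polynomial time. See also \cite{LBP} for reductions from location models and \cite{AGHSV} for sample amplification.

Our construction starts from a least squares estimator of $\Sigma$, which is essentially the estimator of \cite{Lounici}. It is far from Gaussian, because its cumulant tensors have large Euclidean norm. However, these tensors have small operator norm in whichever way they are arranged as matrices. We add to the estimator a small independent noise with the opposite cumulants. The law of this noise depends on $\Sigma$, so we build it from a few spare rows. Their errors create new cumulants, which are cancelled in turn. Each term of the recursion is a connected network of tensors, and its size can be bounded without any factor of dimension.

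The idea of changing cumulants by adding Hermite polynomials is that of Cornish and Fisher \cite{CF}. We also use the flattening norms of \cite{HP,BLNvH}, the ordering argument of Mingo and Speicher \cite{MS}, and the cumulant expansion of Nourdin and Peccati \cite{NP}.

Section \ref{tools} sets up notation and defines the leverage. Section \ref{upper} states the comparison theorem and applies it to $\cE_{n,\delta}$. Section \ref{lower} contains the converse results. The proofs are collected in Section \ref{proofs}.

All results are non-asymptotic. They are restricted to Gaussian data, and small effective rank alone does not make the leverage small. The transformations are explicit, but we do not show that they can be computed in polynomial time.

\section{Tools and definitions}\label{tools}

We write $\|\cdot\|_\infty$ for the spectral norm and $\|\cdot\|_2$ for the Euclidean norm of a matrix or tensor. The order $\preceq$ is that of quadratic forms. The letters $C,c$ denote positive absolute constants whose values may change.

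Throughout, $\Sigma$ belongs to a known affine space $\mathbb A$ of symmetric $p\times p$ matrices, parallel to a linear space $\mathbb L\neq\{0\}$. We consider two kinds of experiments. A \emph{pattern experiment} is the model \eqref{model} with fixed sets $S_i$. Given a positive definite quadratic form $Q$ on $\mathbb L$, the \emph{Gaussian experiment} $\cG(Q)$ consists in observing $\Sigma+G$, where $G\in\mathbb L$ has density proportional to $e^{-Q[G]/2}$.

The deficiency of $\cE=(P_\Sigma)$ with respect to $\cF=(P'_\Sigma)$ on a set $\Theta$ is
$$
\dfc_\Theta(\cE,\cF)=\inf_{\mathsf K}\sup_{\Sigma\in\Theta}\TV(\mathsf KP_\Sigma,P'_\Sigma),
$$
where the infimum is over Markov kernels. It is small when $\cF$ can be simulated from $\cE$.

We call the indices of a tensor its \emph{legs}. Splitting the legs into two nonempty groups turns the tensor into a matrix, called a flattening.

\begin{defi}
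For a tensor $B$ with at least two legs, $[B]$ is the largest spectral norm of its flattenings.
\end{defi}

This is a norm, and symmetrization does not increase it. Applying a matrix $M$ to one leg multiplies it by at most $\|M\|_\infty$. If some leg has dimension $D$, then
\begin{equation}\label{HS}
\|B\|_2\le\sqrt D\,[B].
\end{equation}
A \emph{network} is a finite family of tensors in which some disjoint pairs of legs are summed over. The other legs are called free.

\begin{lemma}\label{network}
Consider a network of tensors $B_1,\ldots,B_r$, each with at least two legs.
\begin{enumerate}
\item[(a)] Suppose that the legs are oriented without directed cycle, and that each tensor has an incoming and an outgoing leg. Then the map from the free incoming legs to the free outgoing legs has norm at most the product of the norms of the corresponding flattenings of the $B_s$.
\item[(b)] Suppose that the network is connected, that no tensor is joined to itself, and that each tensor has a free leg. Then its value $B$ satisfies $[B]\le\prod_s[B_s]$.
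\end{enumerate}
\end{lemma}

Let $\cE$ be a pattern experiment, and let $K$ be a symmetric matrix whose blocks $K_{S_i}$ are positive definite. For $H\in\mathbb L$ put
$$
A_i(H)=K_{S_i}^{-1/2}H_{S_i}K_{S_i}^{-1/2},\qquad \cI_\cE(K)[H]=\frac12\sum_{i=1}^n\|A_i(H)\|_2^2 .
$$
The form $\cI_\cE(\Sigma)$ is the Fisher information.

\begin{defi}
Let $(H_a)$ be a basis of $\mathbb L$ that is orthonormal for $\cI_\cE(K)$. The \emph{leverage} of $\cE$ at $K$ is
$$
\Lambda_\cE(K)=\max_{i\le n}\ \max\Big\{\Big\|\sum_aA_i(H_a)^2\Big\|_\infty,\ \sup_{\cI_\cE(K)[H]=1}\|A_i(H)\|_2^2\Big\}.
$$
It is infinite if $\cI_\cE(K)$ is degenerate. For $\cG(Q)$ we set $\cI=Q$ and $\Lambda=0$.
\end{defi}

The first term is the matrix variance that the Cram\'er--Rao bound assigns to the relative error on an observed block. The second is twice the largest share of information carried by one row. If $A_i$ is viewed as a tensor with three legs in the basis $(H_a)$, then $\Lambda_\cE(K)=\max_i[A_i]^2$.

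Say that $K'$ is \emph{$x$-close} to $K$ if $x^{-1}K_{S_i}\preceq K'_{S_i}\preceq xK_{S_i}$ for all $i$. Passing from $K$ to $K'$ then applies matrices of norm at most $\sqrt x$, $\sqrt x$ and $x$ to the three legs of $A_i$. Hence
\begin{equation}\label{stable}
x^{-2}\cI_\cE(K)\preceq\cI_\cE(K')\preceq x^2\cI_\cE(K),\qquad \Lambda_\cE(K')\le x^4\Lambda_\cE(K).
\end{equation}
The leverage is invariant under scaling of $K$. So $\Lambda_\cE(K)\le\kappa^2\Lambda_\cE(I)$ if $K\succ0$ has condition number at most $\kappa$.

We recall two inequalities from \cite{Tropp}.

\begin{proposition}\label{chernoff}
Let $Z_i$ be independent $d\times d$ matrices with $0\preceq Z_i\preceq uI$, let $Z=\sum_iZ_i$ and $0<x\le1$. If $\E Z\succeq\mu I$, then $Z\succeq(1-x)\mu I$ with probability at least $1-de^{-x^2\mu/(3u)}$. If $\E Z\preceq\mu I$, then $Z\preceq(1+x)\mu I$ with at least the same probability.
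\end{proposition}

\begin{proposition}\label{series}
Let $Z$ be a centered Gaussian $d_1\times d_2$ matrix with $\E ZZ^\top\preceq vI$ and $\E Z^\top Z\preceq vI$. Then $\PP(\|Z\|_\infty\ge x)\le(d_1+d_2)e^{-x^2/(2v)}$ for all $x>0$.
\end{proposition}

Finally, an observation $N(\theta,a^{-1}I)$ can be split into independent observations $N(\theta,a_j^{-1}I)$ whenever $\sum_ja_j\le a$. Indeed, the weighted mean of the latter is sufficient. We call $a$ the precision.

\section{Deficiency inequalities}\label{upper}

Our main result is the following.

\begin{theorem}\label{main}
Let each of $\cE$ and $\cF$ be a pattern experiment or a Gaussian experiment, with at most $N\ge1$ rows in total. Let $\eps\in(0,1]$, $\kappa\geq1$, $t\ge1$ and $\ell=t+\log(2Np\kappa)$. Let $\Theta$ be the set of all $\Sigma\in\mathbb A$ such that $\kappa^{-1}I\preceq\Sigma\preceq I$,
\begin{equation}\label{fisher}
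\cI_\cE(\Sigma)\succeq(1+\eps)\,\cI_\cF(\Sigma),
\end{equation}
and
\begin{equation}\label{lev}
\sup_{0\le s\le1}\Lambda_\cE(\Sigma+sI)\ \vee\ \Lambda_\cF(\Sigma)\le(\eps/\ell)^{C},
\end{equation}
where $C$ is a sufficiently large absolute constant. Then $\dfc_\Theta(\cE,\cF)\le e^{-t}$.
\end{theorem}

The theorem follows from a preliminary estimation step and the next statement, which is its local form.

\begin{proposition}\label{local}
Let $A_1,\ldots,A_n$ be linear maps from $\R^d$, $d\le p^2$, to symmetric matrices of size at most $p$, with
$$
\tfrac12\textstyle\sum_iA_i^*A_i=I_d,\qquad \max_i[A_i]\le\sigma .
$$
Let $\cE$ consist of independent vectors $X_i\sim N(0,I+A_i(\theta))$, and let $\Theta=\{\theta:\max_i\|A_i(\theta)\|_\infty\le\sigma\}$. Let $\eps\in(0,1]$ and let $L\ge3+\log(np^2)$ be an integer. If $\sigma\le(\eps/L)^{C_1}$ for a sufficiently large absolute constant $C_1$, then
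$$
\dfc_\Theta\big(\cE,\,N(\theta,(1+\eps)I_d)\big)\ \vee\ \dfc_\Theta\big(N(\theta,(1+\eps)^{-1}I_d),\,\cE\big)\le C(np)^22^{-L}.
$$
\end{proposition}

\begin{enumerate}
\item One kernel works for all of $\Theta$. The conclusion therefore holds on every subclass, for instance under sparsity constraints with unknown support.

\item The leverage is easy to bound. Let $N_{jk}$ be the number of rows that contain both $j$ and $k$. Let $\mathbb L$ be the space of symmetric matrices supported on a known graph, with $j\sim j$ for all $j$. The complete graph gives the unstructured model. Then $\cI_\cE(I)[H]=\frac12\sum_{j,k}N_{jk}H_{jk}^2$, and the coordinate basis gives
\begin{equation}\label{counts}
\Lambda_\cE(I)\le2\max_{i\le n}\,\max_{j\in S_i}\sum_{k\in S_i,\,k\sim j}\frac1{N_{jk}} .
\end{equation}

\item For a general $\mathbb L$ with Frobenius orthonormal basis $(E_a)$, put $b(\mathbb L)=1\vee\|\sum_aE_a^2\|_\infty$. The leverage of $m$ complete observations at $I$ is $2b(\mathbb L)/m$. We have $b(\mathbb L)\le1+\Delta/2$ for a graph of maximal degree $\Delta$, and $b(\mathbb L)\le3+2\log p$ for Toeplitz matrices. In these cases $\dim\mathbb L$ can be much larger than the sample size.
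\end{enumerate}

We now turn to $\cE_{n,\delta}$. In the two corollaries, $\eps\in(0,1/2]$, $t\ge1$, $\ell=t+\log(2np\kappa)$ and
$$
\Theta_\kappa=\{\Sigma\in\mathbb A:\ \kappa^{-1}I\preceq\Sigma\preceq I\}.
$$
Let $Q_{n,\delta}[H]=\delta^2n\sum_{j<k}H_{jk}^2+\frac12\delta n\sum_jH_{jj}^2$. In the unstructured model, $\cG(Q_{n,\delta})$ shows the entries $\Sigma_{jk}$, $j\le k$, with independent Gaussian errors. Their variance is $1/(\delta^2n)$ off the diagonal and $2/(\delta n)$ on it.

\begin{corollary}\label{cor1}
Let $\mathbb A$ be the space of all symmetric matrices. If
\begin{equation}\label{threshold}
n\ge\kappa^2\Big(\frac p\delta+\frac1{\delta^2}\Big)\Big(\frac\ell\eps\Big)^C,
\end{equation}
then
$$
\dfc_{\Theta_\kappa}\big(\cE_{n,\delta},\,\cG((1-\eps)Q_{n,\delta})\big)\ \vee\ \dfc_{\Theta_\kappa}\big(\cG((1+\eps)\kappa^2Q_{n,\delta}),\,\cE_{n,\delta}\big)\le2e^{-t}.
$$
\end{corollary}

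The first of these two bounds extends to all $0\preceq\Sigma\preceq I$, including low-rank matrices, under \eqref{threshold} with $\kappa=1$ and a larger $C$. To see this, add independent noise of variance $\eps/4$ to the recorded entries, rescale, and apply the corollary with $\eps/4$.

\begin{corollary}\label{cor2}
Let $\mathbb A$ be arbitrary.
\begin{enumerate}
\item[(a)] Let $\lambda\in(0,1]$, $\Theta=\{\Sigma\in\Theta_\kappa:\Sigma\succeq\lambda\diag(\Sigma)\}$ and
$$
\rho=\frac{\delta\lambda}{1-\delta+\delta\lambda},\qquad m=\lfloor(1-\eps)\rho^2n\rfloor .
$$
If $m\ge\min\{p,\kappa^2b(\mathbb L)\}(\ell/\eps)^C$, then $\dfc_\Theta(\cE_{n,\delta},\cE_{m,1})\le2e^{-t}$.
\item[(b)] Suppose that the variances are known, that is, the matrices of $\mathbb L$ have zero diagonal. Let $m'=\lceil(1+\eps)\kappa^2\delta^2n\rceil$. If $\delta^2n\ge\kappa^2b(\mathbb L)(\ell/\eps)^C$, then $\dfc_{\Theta_\kappa}(\cE_{m',1},\cE_{n,\delta})\le2e^{-t}$.
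\end{enumerate}
\end{corollary}

One may always take $\lambda=1/\kappa$. So for $\kappa$ close to $1$ and known variances, the exchange rate $\delta^2$ holds in both directions with constant close to $1$. When the minimum in (a) is $p$, the condition number enters only through $\ell$. Strongly correlated data are then allowed, as long as the correlation matrix has no eigenvalue below $\lambda$.

\section{Lower bounds}\label{lower}

We first note that the constant in \eqref{fisher} is the right one.

\begin{proposition}\label{necessary}
In the notation of Theorem \ref{main}, let $\Sigma$ and $\Sigma+H$ be positive definite elements of $\mathbb A$, with $\Lambda_\cE(\Sigma)\vee\Lambda_\cF(\Sigma)\le(\eps/\ell)^C$. If $\cI_\cF(\Sigma)[H]=1$ and $\cI_\cE(\Sigma)[H]\le1-\eps$, then $\dfc_{\{\Sigma,\Sigma+H\}}(\cE,\cF)\ge c\eps-e^{-t}$.
\end{proposition}

The next result shows that the term $p/\delta$ in \eqref{threshold} is needed, up to logarithmic factors. Below it, the Fisher information no longer measures the value of the data. This remains so near the identity matrix, and even if we accept to lose a large factor $B$.

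\begin{theorem}\label{lowerthm}
Let $\mathbb A$ be the space of all symmetric matrices, $\gamma\in(0,1/2]$, $B\ge1$ and $\Theta=\{\Sigma:\|\Sigma-I\|_\infty\le\gamma\}$. There are absolute constants $C,c>0$ such that, if $\delta p\ge C\log(2n)$ and
$$
\frac{CB}{\gamma^2\delta^2p}\le n\le\frac{c\,p}{B\,\delta\log(e/\delta)},
$$
then $\dfc_\Theta\big(\cE_{n,\delta},\cG(Q_{n,\delta}/B)\big)\ge1/2$.
\end{theorem}

The lower restriction on $n$ excludes the range where the target carries almost no information about the off-diagonal entries. We do not claim that small leverage is necessary for every $\mathbb A$.

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{network}}

\begin{proof}
(a) List the tensors in an order compatible with the orientation. The map is the composition of their flattenings, each tensored with an identity, and of permutations of legs.

(b) Let $r=2$ and split the free legs into inputs and outputs, both nonempty. Each tensor has a free leg. Hence, after exchanging the two tensors if needed, $B_1$ has an input and $B_2$ has an output. Orient all the joined legs from $B_1$ to $B_2$ and apply (a). For $r>2$, merge two adjacent tensors along all the legs that join them, and use induction.
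\end{proof}

\subsection{Proof of Theorem \ref{main}}

The preliminary estimator is the scoring iteration of Anderson \cite{Anderson}, combined with a decreasing regularization in the spirit of \cite{KLSU}. We use Proposition \ref{local} and Lemma \ref{LS}, which are proved in the next subsection.

\begin{proof}
Let $L=\lceil C_0\ell\rceil$ with $C_0$ large, and let $\Lambda_0$ be the right side of \eqref{lev}. Below, $\gamma=(L/\eps)^{C_2}\sqrt{\Lambda_0}$ for a suitable absolute constant $C_2$. By the choice of $C$ in \eqref{lev}, we can make $\gamma$ smaller than any prescribed power of $\eps/L$. Assume first that both experiments are pattern experiments.

Put $r=\lceil\log_2\kappa\rceil$, $s_j=2^{-j}$ and $\beta=\eps/(32L)$. Assign each row of $\cE$ independently to one of the batches $0,\ldots,r$, with probability $\beta$ each. The unassigned rows form an experiment $\cE'$. By \eqref{lev} and Proposition \ref{chernoff}, the following holds except with probability $(r+2)e^{-L}$. The information of batch $j$ at $\Sigma+s_jI$ is at least $\frac\beta2\cI_\cE(\Sigma+s_jI)$, and
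\begin{equation}\label{rest}
\cI_{\cE'}(\Sigma)\succeq(1-\eps/16)\,\cI_\cE(\Sigma).
\end{equation}
We condition on such an assignment. Starting from $K^{0}=I$, define
$$
\hat\Sigma^j=\mathop{\rm argmin}_{M\in\mathbb A}\sum_{i\in\text{batch }j}\big\|(K^j_{S_i})^{-1/2}(Y_iY_i^\top-M_{S_i})(K^j_{S_i})^{-1/2}\big\|_2^2,\qquad K^{j+1}=\hat\Sigma^j+s_{j+1}I .
$$
If this or any later step is undefined, the kernel returns an arbitrary value.

We show by induction that $K^j$ is $2$-close to $\Sigma+s_jI$. This is true for $j=0$. Assume it for $j$, condition on the earlier batches, and use coordinates orthonormal for $\cI_\cE(K^j)$. By \eqref{stable}, the error $\hat\Sigma^j-\Sigma$ is the vector $\xi$ of Lemma \ref{LS}, with $\sigma=4\sqrt{\Lambda_0}$ and $\mu=32/\beta$. Part (c) of that lemma gives, except with probability $Ne^{-L}$,
$$
\pm(\hat\Sigma^j-\Sigma)_{S_i}\preceq\gamma K^j_{S_i}\preceq4\gamma(\Sigma+s_{j+1}I)_{S_i}\quad\text{for all }i .
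$$
This proves the induction step.

Since $s_r\le1/\kappa$, the matrix $K^r$ is $4$-close to $\Sigma$. Hence $\cI_\cF(\Sigma)\preceq\cI_\cE(\Sigma)\preceq16\,\cI_\cE(K^r)$. For each set $S$ of either pattern, the map $H\mapsto\Sigma_S^{-1/2}H_S\Sigma_S^{-1/2}$ therefore has norm $[\,\cdot\,]$ at most $4\sqrt{\Lambda_0}$ in the coordinates of step $r$. By Lemma \ref{LS}(c), $\hat\Sigma=\hat\Sigma^r$ is $(1+\gamma)$-close to $\Sigma$ for both patterns, except with probability $Ne^{-L}$.

Condition on $\hat\Sigma$, which is independent of the rows of $\cE'$, and put $\theta=\Sigma-\hat\Sigma\in\mathbb L$. Multiply each row by the inverse square root of the corresponding block of $\hat\Sigma$. By \eqref{stable} and \eqref{rest}, $\cE'$ and $\cF$ now satisfy the assumptions of Proposition \ref{local}, with $\eps/8$ in place of $\eps$ and $\sigma=(\eps/(8L))^{C_1}$, and $\theta$ lies in both local parameter sets. Moreover, \eqref{fisher} gives
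$$
\cI_{\cE'}(\hat\Sigma)\succeq\frac{(1+\eps)(1-\eps/16)}{(1+\gamma)^4}\,\cI_\cF(\hat\Sigma)\succeq(1+\eps/8)^2\,\cI_\cF(\hat\Sigma).
$$
We can thus pass from $\cE'$ to $\cG(\cI_{\cE'}(\hat\Sigma)/(1+\eps/8))$, then to $\cG((1+\eps/8)\cI_\cF(\hat\Sigma))$ by adding noise, and then to $\cF$. The total error is at most $CL(Np)^22^{-L}\le e^{-t}$.

If $\cF$ is Gaussian, the last passage consists in adding noise. If $\cE=\cG(Q)$, split off an observation of $\cG(\eps Q/16)$ and call it $\hat\Sigma$. By \eqref{fisher} and Proposition \ref{series}, it is $(1+\gamma)$-close to $\Sigma$ for the pattern of $\cF$, except with probability $Ne^{-L}$. The argument then continues without the first passage.
\end{proof}

\subsection{Proof of Proposition \ref{local}}

The proof rests on three lemmas, which follow it. Lemma \ref{LS} bounds the cumulants of least squares estimators. Lemma \ref{noise} builds a noise with prescribed cumulants. Lemma \ref{tv} passes from cumulants to total variation.

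We write $\cum_k(Z)$ for the $k$-th cumulant tensor of $Z$. If $Z=z(\omega)$, with $z$ a polynomial map and $\omega$ a standard Gaussian vector, we put $\Lip_q(Z)=(\E\|\nabla z(\omega)\|_\infty^q)^{1/q}$.

Let $\nu\ge1$ and
$$R=2^9\nu L^4.$$
Consider an unbiased estimator $\hat\theta$ whose $r$-th cumulant tensor is a known polynomial $c_r(\theta)$ of degree at most $r$. Let $c_{r,l}=\nabla^lc_r(\theta)/l!$, a tensor with $r+l$ legs. We call $\hat\theta$ \emph{$\nu$-regular at $\theta$} if
\begin{equation}\label{regular}
\sum_lR^l[c_{r,l}]\le\nu^r\quad(2\le r\le8L),\qquad\Lip_{8L}(\hat\theta)\le\nu .
\end{equation}
A real polynomial $\phi(T,\theta)$ on $\R^D\times\R^d$ has \emph{grade $j$} if all its terms have degree between $2$ and $j$ in $T$, and at most $j$ in $\theta$. Write $\phi(T,\theta+u)=\sum_{k,l}\langle\phi_{kl},T^{\otimes k}\otimes u^{\otimes l}\rangle$, with tensors symmetric in each group of legs, and put
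$$
\|\phi\|_\theta=\sum_{k,l}R^{k+l}[\phi_{kl}].
$$

Let $A(\theta)$ be the block diagonal matrix with blocks $A_i(\theta)$. As a tensor, $A$ has one parameter leg and two matrix legs. By assumption,
\begin{equation}\label{flatA}
\begin{array}{l}
\text{the flattening of $A$ that isolates the parameter leg has norm }\sqrt2,\\
\text{those that separate the two matrix legs have norm at most }\sigma .
\end{array}
\end{equation}
In the proof below, $\nu$, $R$ and $1/h$ are bounded by fixed powers of $L/\eps$. So $\sigma$ times any fixed product of them is as small as we wish when $C_1$ is large.

\begin{proof}
\emph{From the sample to the Gaussian observation.} For a set $b$ of rows let $J_b=\frac12\sum_{i\in b}A_i^*A_i$. Assign each row to one of $b_1,\ldots,b_L$ with probability $\eps/(8L)$ each, and to $b_0$ otherwise. By Proposition \ref{chernoff} there is an assignment with
$$
J_{b_0}\succeq(1-\eps/4)I,\qquad J_{b_j}\succeq\frac\eps{16L}I\quad(1\le j\le L).
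$$
Fix it. The estimators
$$
\hat\theta_j=\tfrac12J_{b_j}^{-1}\sum_{i\in b_j}A_i^*(X_iX_i^\top-I),\qquad0\le j\le L,
$$
are independent and unbiased. By Lemma \ref{LS}, they are $\nu$-regular on $\Theta$ with $\nu=CL^2/\eps$.

Let $c_r(\theta)$ be the cumulants of $\hat\theta_0$, and note that $c_2(0)=J_{b_0}^{-1}$. Put $h=\eps/(1024L)$ and
$$
\psi_2=-\frac{\langle c_2(\theta)-c_2(0),T^{\otimes2}\rangle}{2h},\qquad \psi_r=-\frac{\langle c_r(\theta),T^{\otimes r}\rangle}{r!\,h^{r/2}}\quad(3\le r\le L).
$$
Then $\psi_r$ has grade $r$. Lemma \ref{LS}(a) with $\mu=2$ gives $\|\psi_r\|_\theta\le(6R/\sqrt h)^r\sigma^{r-2}$ for $r\ge3$. Every term of $c_2(\theta+u)-c_2(0)$ contains a factor $A(\theta)$ or $A(u)$, so \eqref{cycle} below gives $\|\psi_2\|_\theta\le C\sigma R^3/h$. Hence $\sum_r2^r\|\psi_r\|_\theta\le1/4$ on $\Theta$.

Let $V$ be built from $\hat\theta_1,\ldots,\hat\theta_L$ by Lemma \ref{noise}, and let $Z=\hat\theta_0-\theta+\sqrt hV$. Cumulants of independent vectors add. So for $2\le k\le L$, the $k$-th cumulants of $Z$ and of $N(0,J_{b_0}^{-1}+hI)$ differ by at most $2^{-L}h^{k/2}$ in the norm $[\,\cdot\,]$. Also, $Z$ is a sum of at most $n+1$ independent centered terms, each with $\Lip_{4L}\le2\sqrt h$, by Lemmas \ref{LS}(b) and \ref{noise}.

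Let $g'$ be an independent standard Gaussian vector. By Lemma \ref{tv}, the statistic
$$
\hat\theta_0+\sqrt h\,V+16\sqrt{Lh}\,g'
$$
is within $Cnp2^{-L}$ of $N(\theta,J_{b_0}^{-1}+(1+256L)hI)$ in total variation. This covariance is known and at most $(1+\eps)I$. Adding Gaussian noise finishes the first part.

\medskip
\emph{From the Gaussian observation to the sample.} Let $W=A(\theta)$, of size $D\le np$. We must produce $N(0,I+W)$. Put
$$
\eta=\eps/20,\qquad k=\lceil1/\eta\rceil+1,\qquad s=\frac1{(1-\eta)(k-1)} .
$$
Consider the chain $u_1=g_1$, $u_{j+1}=u_j+sWu_j+g_{j+1}$ for $j<k$, where the $g_j$ are independent standard Gaussian vectors. The covariance of $u_j$ is $\sum_{0\le i<j}(I+sW)^{2i}\preceq(1+\eta/4)jI$, and it is block diagonal.

Let $M_u$ be the matrix of $\theta'\mapsto A(\theta')u$. The matrix $M_{u_j}^\top M_{u_j}$ is a sum of $n$ independent positive semidefinite terms, one for each block, and its mean is at most $2(1+\eta/4)jI$. By Proposition \ref{series}, each term has norm at most $Cj\sigma^2L$ except with probability $e^{-L}$. Apply Proposition \ref{chernoff} to the terms truncated at this level. Except with probability $(n+1)e^{-L}$, we get
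\begin{equation}\label{design}
s^2\|M_{u_j}\|_\infty^2\le a_j:=2(1+\eta)s^2j .
\end{equation}

Given $u_j$ and a fresh observation $\tilde\theta\sim N(\theta,a_j^{-1}I)$, the vector $sA(\tilde\theta)u_j$ is Gaussian with mean $sWu_j$ and known covariance. Under \eqref{design} this covariance is at most $I$, and adding noise yields $sWu_j+g_{j+1}$ exactly. So the chain can be simulated with error at most $k(n+1)e^{-L}$. Here $k\le n$, because $n\sigma^2\ge2$. The precision used is
$$
\sum_{j<k}a_j=\frac{(1+\eta)k}{(1-\eta)^2(k-1)}\le1+\eps/2 .
$$
The vector $\sqrt{(1-\eta)/k}\,u_k$ is centered Gaussian with covariance
\begin{equation}\label{chaincov}
(1-\eta)I+W+\sum_{j\ge2}\alpha_jW^j,\qquad0\le\alpha_j\le3^j/j!\le5 .
\end{equation}

It remains to remove the last sum. With the remaining precision, form $L$ independent observations $N(\theta,(2L/\eps)I)$. They are $\nu$-regular with $\nu=\sqrt{2L/\eps}$. Put $h=\eta/(1+256L)$ and
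$$\psi_j=-\frac{\alpha_j}{2h}\,T^\top A(\theta)^jT,\qquad2\le j\le L.$$
A term of $T^\top(W+A(u))^jT$ is a path of tensors $A$ and matrices $W$, with a free leg at each end. Split the free legs into two groups. If the ends are in different groups, orient the path from one end to the other. Otherwise some parameter leg is in the opposite group, and we orient both halves of the path towards it. Lemma \ref{network}(a) and \eqref{flatA} bound the flattening by $\sqrt2\sigma^{j-1}$ in both cases. Thus $\|\psi_j\|_\theta\le Ch^{-1}R^2(2R)^j\sigma^{j-1}$, and $\sum_j2^j\|\psi_j\|_\theta\le1/4$.

The terms $j>L$ of \eqref{chaincov} have total spectral norm at most $2^{-L}h$, and $\sum_{j\ge2}\alpha_jW^j\preceq hI$. By Lemmas \ref{noise} and \ref{tv}, the vector $\sqrt hV+16\sqrt{Lh}\,g'$ is within $C\sqrt D2^{-L}$ of $N(0,\eta I-\sum_{j\ge2}\alpha_jW^j)$. It is independent of the chain. Adding it to $\sqrt{(1-\eta)/k}\,u_k$ gives the result.
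\end{proof}

\begin{lemma}\label{LS}
Let $A_i$ and $L$ be as in Proposition \ref{local}, assuming only $\sigma\le1$. Let $b$ be a set of rows with $J_b\succeq\mu^{-1}I$. Let $X_i\sim N(0,B_i)$ be independent, with $B_i\preceq2I$. Put
$$
\xi_i=\tfrac12J_b^{-1}A_i^*(X_iX_i^\top-B_i),\qquad\xi=\sum_{i\in b}\xi_i,\qquad\nu=C\mu L ,
$$
with $C$ large enough.
\begin{enumerate}
\item[(a)] For $r\ge2$,
$$
\langle\cum_r(\xi),T^{\otimes r}\rangle=\frac{(r-1)!}2\sum_{i\in b}\tr\big\{(B_iA_i(J_b^{-1}T))^r\big\}.
$$
Replace $B_i$ by $B_i+A_i(u)$, and let $c_{r,l}$ be the tensor of the terms of degree $l$ in $u$. For every $0<R\le1/\sigma$ we have $\sum_lR^l[c_{r,l}]\le(r-1)!\,(3\mu)^r\sigma^{r-2}$.
\item[(b)] $\Lip_{8L}(\xi)\le\nu$ and $\Lip_{8L}(\xi_i)\le\sigma\nu$.
\item[(c)] If $A'$ is a linear map from $\R^d$ to symmetric matrices of size at most $p$, then $\|A'(\xi)\|_\infty\le6L\nu[A']$ with probability at least $1-e^{-L}$.
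\end{enumerate}
\end{lemma}

\begin{proof}
(a) The identity is the usual formula for the cumulants of a Gaussian quadratic form. Restrict $A$ to the blocks in $b$, and consider a cycle
$$
O(\theta_1,\ldots,\theta_v)=\tr\{M_1A(\theta_1)\cdots M_vA(\theta_v)\},\qquad v\ge2 .
$$
Split its legs into inputs and outputs. Choose one factor $A$ that carries an input and one that carries an output. Orient both arcs of the cycle from the first to the second. All the other factors $A$ have their matrix legs separated. By Lemma \ref{network}(a) and \eqref{flatA},
\begin{equation}\label{cycle}
[O]\le2\sigma^{v-2}\prod_s\|M_s\|_\infty .
\end{equation}
The terms of degree $l$ in $u$ are $\binom rl$ cycles with $v=r+l$. Summing over $l$ gives the bound $(r-1)!\,\mu^r\sigma^{r-2}(2+\sigma R)^r$.

(b) Write $X=B^{1/2}\omega$, where $B$ is block diagonal with blocks $B_i$. The Jacobian of $\xi$ is $J_b^{-1}M_X^\top B^{1/2}$. The Gaussian matrix $M_X$ satisfies Proposition \ref{series} with $v=2[A]^2\le4$. Integrating the tail gives $\Lip_{8L}(\xi)\le C\mu\sqrt L$. For a single row we can take $v=2\sigma^2$.

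(c) Expand $\E A'(\xi)^{2L}$ in cumulants. There are at most $(2L)^{2L}$ terms. Each is a path of $2L$ tensors $A'$, joined to cumulant tensors of orders $r\ge2$, and these have norm at most $\nu^r$ by (a). Orient the path from left to right. Let each cumulant tensor receive its leftmost leg and send out the others. By Lemma \ref{network}(a), each term has spectral norm at most $(\nu[A'])^{2L}$. Hence $\E\|A'(\xi)\|_\infty^{2L}\le p\,(2L\nu[A'])^{2L}$, and Markov's inequality concludes.
\end{proof}

\begin{lemma}\label{noise}
Let $D\le e^L$. Let $\hat\theta_1,\ldots,\hat\theta_L$ be independent unbiased estimators with polynomial cumulants as above, and let $g\sim N(0,I_D)$ be independent of them. Let $\psi_j$ have grade $j$, for $2\le j\le L$. There is a polynomial map $F$, not depending on $\theta$, such that
$$V=g+F(g,\hat\theta_1,\ldots,\hat\theta_L)$$
has the following properties. If the estimators are $\nu$-regular at $\theta$ and $\sum_j2^j\|\psi_j\|_\theta\le1/4$, then $\E V=0$, $\Lip_{4L}(V)\le2$, and
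$$
\Big[\cum_k(V)-\nabla_T^k\Big(\tfrac12T^\top T+\sum_j\psi_j(T,\theta)\Big)\Big|_{T=0}\Big]\le2^{-L},\qquad2\le k\le L .
$$
\end{lemma}

\begin{proof}
\emph{Step 1: one correction.} Let $\phi=\sum_k\langle f_k(\theta),T^{\otimes k}\rangle$ have grade $L$, with $f_k$ symmetric. Let $\tilde f_k$ be the polar form of $f_k$. This is the unique symmetric function of $L$ arguments that is affine in each and equals $f_k$ on the diagonal. With $e_i=\hat\theta_i-\theta$, uniqueness gives
\begin{equation}\label{polar}
\tilde f_k(\hat\theta_1,\ldots,\hat\theta_L)=\sum_{I\subset\{1,\ldots,L\}}\binom L{|I|}^{-1}\frac{\nabla^{|I|}f_k(\theta)}{|I|!}\big((e_i)_{i\in I}\big).
\end{equation}
Let $\mathsf H_a(g)$ be the Hermite tensor of order $a$. Define $F_\phi\in\R^D$ by contracting $k-1$ legs of \eqref{polar} with $\mathsf H_{k-1}(g)$ and summing over $k$. It is centered, since $k\ge2$. Put
$$
U_\phi=\langle T,F_\phi(g+T,\hat\theta_1,\ldots,\hat\theta_L)\rangle .
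$$
Up to symmetrization, $\mathsf H_{k-1}(g+T)=\sum_a\binom{k-1}a\mathsf H_a(g)\otimes T^{\otimes(k-1-a)}$.

We describe the resulting expansion of $U_\phi$ as follows. For each $k$ there are $k-1$ \emph{Gaussian slots} and $L$ \emph{estimator slots}. A term corresponds to a set of \emph{used} slots. The used Gaussian slots receive a Hermite tensor, the unused ones receive $T$, and the used estimator slots form the set $I$. At least one leg always receives $T$. Only the term with no used slot has nonzero mean, so $\E U_\phi=\phi$.

\emph{Step 2: joint cumulants.} Let $2\le r\le L$, and let $\phi^1,\ldots,\phi^r$ have grades $j_1,\ldots,j_r\le L$. We claim that the joint cumulant $\cum(U_{\phi^1},\ldots,U_{\phi^r})$ is a polynomial of grade $j_1+\cdots+j_r$, and that
\begin{equation}\label{key}
\|\cum(U_{\phi^1},\ldots,U_{\phi^r})\|_\theta\le\prod_s\|\phi^s\|_\theta .
\end{equation}
By multilinearity we may assume that each $\phi^s$ is homogeneous in $T$.

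A \emph{diagram} is a set of used slots in the $r$ factors, together with a partition of them into blocks. A block is either a pair of Gaussian slots from different factors, or a set of at least two estimator slots with the same index $i$. In particular, a block meets each factor at most once. The value of a diagram is obtained by joining each Gaussian pair with the identity, and each estimator block with the cumulant tensor of $e_i$. The mean of the product of the $U_{\phi^s}$ is the sum over all diagrams. Their joint cumulant is the sum over the connected ones \cite{LS}.

A block of $v$ estimator slots takes $v$ derivatives in $\theta$ and brings a polynomial of degree at most $v$. Each factor keeps at least one $T$. This proves the assertion about the grade.

Now replace $\theta$ by $\theta+u$ in a connected diagram and expand in $u$. Each term is a network of tensors $\phi^s_{kl}$, tensors $c_{v,l}$ and identities. A factor with $a$ used estimator slots has coefficient $\binom la/\binom La\le1$. Merge each block into one of the factors that it meets, using Lemma \ref{network}(b) for two tensors. The other slots of that block lie in other factors, so no tensor is joined to itself. Every merged tensor has a free leg that receives $T$. Thus Lemma \ref{network}(b) applies to the whole network.

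Each used slot removes one free leg from a factor, and hence one power of $R$. By \eqref{regular}, a block of size $v$ contributes at most $\nu^v$. A diagram with $w$ used slots therefore has norm at most $(\nu/R)^w\prod_s\|\phi^s\|_\theta$. If there are at most $q$ slots in all, there are at most $\binom qwq^w\le q^{2w}/w!$ such diagrams. Taking $q=2L^2$,
$$
\sum_{w\ge1}\frac{(q^2\nu/R)^w}{w!}=e^{1/128}-1\le1 .
$$
This proves \eqref{key}.

\emph{Step 3: the recursion.} For $j=2,\ldots,L$ define
$$
\phi_j=\psi_j-\sum_{r\ge2}\frac1{r!}\sum_{j_1+\cdots+j_r=j}\cum(U_{\phi_{j_1}},\ldots,U_{\phi_{j_r}}),
$$
where all $j_s\ge2$. These are known polynomials, and $\phi_j$ has grade $j$. Let $\phi=\sum_j\phi_j$ and $F=F_\phi$. Put $x_1=0$ and $x_j=\sum_{i\le j}2^i\|\phi_i\|_\theta$. By \eqref{key},
$$x_j\le\tfrac14+e^{x_{j-1}}-1-x_{j-1}.$$
Since $e^{1/2}-3/2<1/4$, induction gives $x_L\le1/2$.

For any polynomial $P$ we have $\E e^{\langle T,g\rangle}P(g)=e^{T^\top T/2}\,\E P(g+T)$. Hence, as formal power series in $T$,
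$$
\log\E e^{\langle T,V\rangle}=\tfrac12T^\top T+\sum_{r\ge1}\frac1{r!}\sum_{2\le j_1,\ldots,j_r\le L}\cum(U_{\phi_{j_1}},\ldots,U_{\phi_{j_r}}).
$$
The terms with $j_1+\cdots+j_r\le L$ add up to $\sum_j\psi_j$. Those with $r>L$ have degree greater than $L$ in $T$. By \eqref{key}, the others have total norm at most $2^{-L}(e^{x_L}-1-x_L)\le2^{-L}$. Since $k!\le R^k$ for $k\le L$, the bound on the cumulants follows.

\emph{Step 4: the Jacobian.} Let $\mathsf J$ be the partial Jacobian of $F$ with respect to $g$ or to one $\hat\theta_i$. It expands as in Step 1, with the output leg and one slot left open, all the other legs used, and an extra coefficient of at most $L$. So $\E(\mathsf J\mathsf J^\top)^{4L}$ is a sum over diagrams, not necessarily connected, whose $8L$ factors are also joined in a path.

Orient each such network as in the proof of Lemma \ref{LS}(c). The two open legs of each factor account for $R^{-2}$, and each used slot for $\nu/R$. Counting diagrams as in Step 2, with $q=16L^2$, we obtain
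$$
\|\E(\mathsf J\mathsf J^\top)^{4L}\|_\infty\le(LR^{-2}\|\phi\|_\theta)^{8L}\,e^{q^2\nu/R}\le2\,(LR^{-2}/2)^{8L}.
$$
Taking the trace and using $D\le e^L$ gives $(\E\|\mathsf J\|_\infty^{8L})^{1/(8L)}\le LR^{-2}$. The chain rule, the Cauchy--Schwarz inequality and \eqref{regular} now give $\Lip_{4L}(V)\le1+LR^{-2}(1+L\nu)\le2$.
\end{proof}

\begin{lemma}\label{tv}
Let $Z=Z_1+\cdots+Z_{n'}$ be a sum of independent centered vectors in $\R^D$, each a polynomial in a standard Gaussian vector, with $\Lip_{4L}(Z_i)\le2\sqrt h$. Let $Z'\sim N(0,B)$ and suppose that $[\cum_k(Z)-\cum_k(Z')]\le\Delta h^{k/2}$ for $2\le k\le L$. If $g'$ is an independent standard Gaussian vector, then
$$
\TV\big(Z+16\sqrt{Lh}\,g',\ Z'+16\sqrt{Lh}\,g'\big)\le C\sqrt D\,(\Delta+n'2^{-L}).
$$
\end{lemma}

\begin{proof}
Rescale so that $16\sqrt{Lh}=1$, and put $\eta=2\sqrt h=1/(8\sqrt L)$. Let $P_s$ be the Ornstein--Uhlenbeck semigroup on the Gaussian space of $Z_i$. Following \cite{NP}, define tensors in $(\R^D)^{\otimes k}$ by
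$$
\Gamma_1=Z_i,\qquad\Gamma_{k+1}=\nabla Z_i\cdot\int_0^\infty\nabla P_s\Gamma_k\,ds,
$$
where the two differentiation legs are joined. Let $\varphi$ be smooth, with derivatives of at most polynomial growth. The Gaussian covariance identity, applied $L$ times, gives
\begin{equation}\label{stein}
\E\langle Z_i,\nabla\varphi(Z_i)\rangle=\sum_{k=2}^L\langle\E\Gamma_k,\E\nabla^k\varphi(Z_i)\rangle+\E\langle\Gamma_{L+1},\nabla^{L+1}\varphi(Z_i)\rangle .
\end{equation}
Taking $\varphi(x)=\langle T,x\rangle^k$ and comparing with the moment--cumulant recursion shows that the symmetric part of $\E\Gamma_k$ is $\cum_k(Z_i)/(k-1)!$.

Since $\nabla P_s=e^{-s}P_s\nabla$, the $L^{2L}$ norm of $\|\Gamma_2\|_2$ is at most $\sqrt D\eta^2$. By Bessel's inequality, $\|\nabla P_s\Gamma\|_2^2\le(e^{2s}-1)^{-1}P_s\|\Gamma\|_2^2$, and $\int_0^\infty(e^{2s}-1)^{-1/2}ds=\pi/2$. H\"older's inequality and induction show that $\|\Gamma_k\|_2$ has $L^{4L/k}$ norm at most $\sqrt D(2\eta)^k$, for $2\le k\le L+1$.

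Fix a Borel set $U$ and let $f(x)=\PP(x+g'\in U)$. Then $\nabla^kf(x)=\E\,\mathbf 1_U(x+g')\mathsf H_k(g')$, so $\|\nabla^kf\|_2\le\sqrt{k!}$. Take $Z'$ independent of $Z$, and differentiate $\E f(\sqrt sZ+\sqrt{1-s}Z')$ in $s$. Apply \eqref{stein} to each $Z_i$ conditionally on the other vectors, and integrate by parts in $Z'$. By \eqref{HS}, the derivative is bounded in absolute value by
$$
\sqrt D\,\Delta\sum_{k\ge2}\frac{\sqrt{k!}}{(k-1)!}+n'\sqrt D\,(2\eta)^{L+1}\sqrt{(L+1)!}\ \le\ C\sqrt D(\Delta+n'2^{-L}).
$$
Integrating over $s\in[0,1]$ ends the proof.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor2}}

We apply Theorem \ref{main} conditionally on the pattern, with $\eps/2$ in place of $\eps$. When $\cE_{n,\delta}$ is the target, we draw its pattern first. It is enough to check that each fixed $\Sigma$ satisfies \eqref{fisher} and \eqref{lev} with probability at least $1-e^{-t}$.

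\begin{proof}[Proof of Corollary \ref{cor1} and of Corollary \ref{cor2}(b)]
By the scalar Chernoff bound, with the required probability $|N_{jk}/\E N_{jk}-1|\le\eps/4$ for all $j,k$, and $|S_i|\le C(\delta p+\ell)$ for all $i$. On this event,
$$
(1-\eps/4)Q_{n,\delta}\preceq\cI(\Sigma)\preceq(1+\eps/4)\kappa^2Q_{n,\delta}\quad\text{for all }\Sigma\in\Theta_\kappa .
$$
By \eqref{counts}, $\Lambda(\Sigma+sI)\le\kappa^2\Lambda(I)\le C\kappa^2(\delta p+\ell)/(\delta^2n)$. This proves Corollary \ref{cor1}.

If $\mathbb L$ has zero diagonal, then $Q_{n,\delta}[H]=\frac12\delta^2n\|H\|_2^2$, while $m'$ complete rows have information at least $\frac12m'\|H\|_2^2$. Both leverages are at most $4\kappa^2b(\mathbb L)/(\delta^2n)$. This proves Corollary \ref{cor2}(b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}(a)]
Let $K=\Sigma+sI$ with $s\ge0$, so that $K\succeq\lambda\diag(K)$. Let $S$ be distributed as $S_1$, and let $\Omega_S$ be $K_S^{-1}$ padded with zeros. Then $x^\top\Omega_Sx$ is the maximum of $2x^\top y-y^\top Ky$ over vectors $y$ supported on $S$. In particular, $\Omega_S$ increases with $S$.

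Take for $y$ the restriction to $S$ of a fixed vector, take expectations, and optimize over that vector. This gives
$$
\bar\Omega:=\E\Omega_S\succeq\delta^2\big(\delta^2K+\delta(1-\delta)\diag(K)\big)^{-1}\succeq\rho K^{-1}.
$$
Next we use a matrix form of Harris's inequality. Reveal $S$ one coordinate at a time. The martingale increments of $\Omega_S$ are $(\mathbf 1_{j\in S}-\delta)\Delta_j$, with $\Delta_j\succeq0$ predictable. By orthogonality,
$$
\E\tr(\Omega_SH\Omega_SH)=\tr(\bar\Omega H\bar\Omega H)+\delta(1-\delta)\sum_j\E\tr(\Delta_jH\Delta_jH)\ge\rho^2\tr(K^{-1}HK^{-1}H).
$$
So an incomplete row carries on average at least $\rho^2$ times the information of a complete row, and it never carries more than a complete row.

Write $\cE=\cE_{n,\delta}$ and $\cF=\cE_{m,1}$. By Proposition \ref{chernoff}, with probability at least $1-e^{-t}$ we have $\cI_\cE(K)\succeq(1+\eps/2)\cI_\cF(K)$ for $s=0$ and for all $s=2^{-j}$ with $0\le j\le\lceil\log_2\kappa\rceil$.

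Each map $A_i$ of $\cE$ is obtained from that of a complete row by applying a matrix of norm at most one to both matrix legs. Hence, for these values of $s$,
$$
\Lambda_\cE(K)\le\Lambda_\cF(K)\le\frac{\min\{p+1,\ 2\kappa^2b(\mathbb L)\}}m .
$$
The bound $(p+1)/m$ follows by completing the matrices $K^{-1/2}H_aK^{-1/2}$ to an orthogonal basis of all symmetric matrices. Every $\Sigma+sI$ with $0\le s\le1$ is $2$-close to one of these $K$, and \eqref{stable} gives \eqref{lev}.
\end{proof}

\subsection{Proof of Proposition \ref{necessary}}

\begin{proof}
Apply Proposition \ref{local} at $\Sigma$, with $\eps/4$. For both experiments, $\|A_i(H)\|_\infty\le\sqrt{\Lambda(\Sigma)}$, so both points are in the local parameter set. Let $\Phi$ be the normal distribution function. Up to errors $e^{-t}$, the total variation distance between the two points is at most $2\Phi(\frac12\sqrt{1-3\eps/4})-1$ in $\cE$, and at least $2\Phi(\frac12\sqrt{1-\eps/4})-1$ in $\cF$. A kernel cannot increase this distance.
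\end{proof}

\subsection{Proof of Theorem \ref{lowerthm}}

We use an integration by parts known in differential privacy as fingerprinting, or the score attack \cite{KMS,CWZ}. The score is a sum of terms supported on small principal blocks. A Gaussian matrix is small on every such block, so it cannot be correlated enough with the score.

\begin{proof}
The assumptions force $p$ to be large. Let $\tau^2=B/(\delta^2n)$ and $a=\gamma/(4\sqrt p)$. Then $a^2\le1/p\le\tau^2$, and $\tau^2/(\gamma^2p)$ is as small as we wish. Let $s=\min\{p,\lceil2\delta p\rceil\}$. The event $\mathcal A=\{\max_i|S_i|\le s\}$ has probability at least $0.99$.

Let $W$ be symmetric, with zero diagonal and independent $N(0,a^2)$ entries above it. Then $\|W\|_\infty\le3\gamma/4$ with probability at least $0.99$. Let $\chi(W)\in[0,1]$ be a $4/\gamma$-Lipschitz function of $\|W\|_\infty$, equal to $1$ below $3\gamma/4$ and to $0$ above $\gamma$. When $\|W\|_\infty\le\gamma$, draw the data with $\Sigma=I+W$.

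Suppose that some kernel has error less than $1/2$ on $\Theta$, and let $Z$ be its output with the diagonal set to zero. Put $\beta=C_3\tau\sqrt{\delta p\log(e/\delta)}$ for a large absolute constant $C_3$. Let $M=Z$ if $\|Z\|_2\le2\tau p$ and $\|Z_S\|_\infty\le\beta$ for all $|S|\le s$, and let $M=0$ otherwise. Define
$$
\zeta=\frac{\tr(WM)}{a^2p^2},
$$
and fix a smooth function $\psi$ with values in $[0,1]$, equal to $0$ below $1/2$ and to $1$ above $3/4$.

If $Z$ had exactly the target law, its entries above the diagonal would be independent $N(0,a^2+\tau^2)$. A union bound over the $\binom ps$ blocks would give $M=Z$ with probability at least $0.99$. Moreover, $\tr(WZ)/(a^2p^2)$ would have mean $1-1/p$ and variance at most $C\tau^2/(\gamma^2p)$. So $\zeta\ge3/4$ would hold with probability at least $0.95$. For the actual output we conclude that
\begin{equation}\label{large}
\E\big(\mathbf 1_{\mathcal A}\,\chi(W)\psi(\zeta)\,\zeta\big)\ge1/4 .
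\end{equation}

On the other hand, the derivative of the log-likelihood in $W_{jk}$ is the $(j,k)$ entry of
$$
\mathsf S=\sum_i\big(\Sigma_{S_i}^{-1}Y_iY_i^\top\Sigma_{S_i}^{-1}-\Sigma_{S_i}^{-1}\big),
$$
where each term is padded with zeros. The kernel does not depend on $W$. Write the last factor $\zeta$ in \eqref{large} as $(ap)^{-2}\sum_{j\ne k}W_{jk}M_{jk}$, and integrate by parts in each $W_{jk}$. The derivative falls on the likelihood, on $\chi$ or on $\psi(\zeta)$. Since $\|M\|_2\le2\tau p$, the left side of \eqref{large} is at most
$$
\frac1{p^2}\,\E\big(\mathbf 1_{\mathcal A}\,\chi(W)\,|\tr(M\mathsf S)|\big)+\frac{C\tau}{\gamma p}+\frac{C\tau^2}{\gamma^2p} .
$$
The last two terms are small. On $\mathcal A$ we have
$$|\tr(M\mathsf S)|\le\beta\sum_i\big(\|\Sigma_{S_i}^{-1}Y_i\|_2^2+\tr\Sigma_{S_i}^{-1}\big),$$
whose mean given $W$ and the pattern is at most $4\beta ns$. The first term is therefore at most
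$$
\frac{4\beta ns}{p^2}\le C\sqrt{\frac{B\,\delta n\log(e/\delta)}p}.
$$
This contradicts \eqref{large} when the constant $c$ of the theorem is small enough.
\end{proof}

\end{document}
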